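# Learning Gaussian Models under Ignorable Missingness: NP-Hardness and Near-Optimality of Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood methods for incomplete data, such as the EM algorithm, assume that entries are missing at random. This assumption makes the likelihood valid, but it says nothing about the cost of computing a good estimate. We determine this cost, up to logarithmic factors in the exponent, for a Gaussian vector in dimension $d$. Estimating the covariance is NP-hard under randomized reductions, even when the missingness mechanism is known and deterministic, the covariance is close to the identity, and polynomially many records suffice statistically. Under the randomized exponential time hypothesis, a learner with $N$ records needs time $\exp(\Omega(d^2/\log^2N))$, whereas exhaustive search takes time $\exp(O(d^2\log d))$. The number $K$ of missingness patterns governs this barrier. It is present with a small power of $K$ records, and least squares removes it with a large power of $K$.

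## 1. Introduction

For half a century, the analysis of incomplete data has relied on the notion of ignorable missingness (Rubin, 1976) and on the EM algorithm (Dempster et al., 1977). The standard example is the multivariate Gaussian. Its observed-data likelihood is not concave, which raises the question of whether some other algorithm can learn the model efficiently whenever the data are informative enough.

Let $X$ be drawn from $P=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$. We observe $N$ independent copies of the *record* $(S,X_S)$, where $S\subset[d]$ is the *pattern* of revealed coordinates. The data are missing at random (MAR) if
$$
\mathbf P(S=s\mid X)=g_s(X_s)\qquad\text{for every }s\subset[d].\tag{1}
$$
We call $g=(g_s)$ the mechanism and write $P^g$ for the law of a record. The goal is to estimate $(\mu,\Sigma)$.

Several special cases are tractable. If $S$ is independent of $X$, one can average the available products of coordinates (see, e.g., Lounici, 2014). If the patterns are nested, the likelihood splits into ordinary regressions (Anderson, 1957). If $\Sigma$ is known, the log-likelihood is a concave quadratic in $\mu$. We study model (1) without these restrictions.

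**Our contributions and related work.** We prove that no polynomial-time learner exists unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized exponential time hypothesis, we show that searching a net of covariance matrices is optimal up to logarithmic factors in the exponent. We also locate, up to a polynomial, the sample size at which the problem becomes easy. The lower bounds hold for all algorithms and for data drawn from the model.

For general MAR data, Hoşten and Sullivant (2007) studied the algebraic complexity of the bivariate likelihood equations. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtained statistical guarantees for nonparametric estimators.

The closest computational work concerns *coarse* data, where one observes the cell of a partition that contains $X$. For a Gaussian with known covariance, Fotakis et al. (2021) proved NP-hardness with nonconvex cells and concavity of the log-likelihood with convex cells. Kalavasis et al. (2026) gave a polynomial-time algorithm for convex cells. We follow the outline of Fotakis et al., in which a reduction simulates samples from a distribution whose parameters encode a Boolean solution. Their nonconvex cells are unavailable here, since a MAR record confines $X$ to an affine subspace.

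For data missing *not* at random, Bhattacharyya et al. (2025) gave efficient algorithms in two censoring models, leaving the case of unknown covariance open in one of them. Verchand et al. (2026) proved lower bounds against restricted families of algorithms when the mechanism is unknown and not ignorable.

**Notation.** We write $[d]=\{1,\dots,d\}$. The Euclidean, Frobenius and spectral norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|$, and $\mathrm{TV}$ is the total variation distance. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## 2. Background and assumptions

Throughout, $|\mu|\le1$ and the eigenvalues of $\Sigma$ lie in $[1/2,2]$. Our first assumption restricts the mechanism, which strengthens the lower bounds.

**Assumption (A1).** The mechanism is *sequential*. It visits the coordinates in the order $1,\dots,d$. It decides whether to reveal $X_j$ using only the indices and values already revealed, and possibly independent random bits. At most $K$ patterns can occur.

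Such a mechanism satisfies (1). It belongs to the class of randomized monotone mechanisms of Robins and Gill (1997). Here are two examples.

**Dropout.** A patient leaves a study depending on earlier measurements. The patterns are nested and $K\le d+1$.

**Adaptive protocols.** A physician orders or skips each test in the light of earlier results. Now $K$ can be exponentially large.

The second assumption excludes mechanisms that make learning statistically impossible. It is the information preservation condition of Fotakis et al. (2021), with the covariance allowed to vary.

**Assumption (A2).** For some $\alpha\in(0,1]$ and every nondegenerate Gaussian $Q$ on $\mathbb R^d$,
$$
\mathrm{TV}(P^g,Q^g)\ge\alpha\,\mathrm{TV}(P,Q).
$$

A *learner* is a randomized Turing machine. It receives a polynomial-time program for $g$ and reads binary digits of the records on request. The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

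## 3. Definition of the hard instances

We hide a sign matrix in the covariance between covariates and responses. A response is revealed only after the mechanism has steered its conditional mean to a value that is known without the hidden matrix.

A *grid system* is a list of at most $2pq$ constraints on a matrix $s\in\{\pm1\}^{p\times q}$. Each has one of two forms:

- a *row constraint* $\sum_{e\in F}\tau_es_{ue}=v$, where $|F|\le5$, $\tau_e\in\{\pm1\}$ and $v\in\mathbb Z$;
- a *column constraint* $s_{ue}s_{u'e}=v$, where $u\ne u'$ and $v\in\{\pm1\}$.

We next describe the steering. Let $Z$ be standard normal and put $\psi(c)=\mathbf E|1+cZ|^{1/2}$. This function is even and continuous. A Taylor expansion on $\{|cZ|\le1/2\}$ gives $\psi(c)=1-c^2/8+o(c^2)$ as $c\to0$. We may therefore fix integers $a,r\ge1$ such that, with $\gamma=2^{-1/r}$,
$$
\psi(c)\le\gamma^{1/2}\qquad\text{whenever }2^{-a-1}\le|c|\le2^{-a}.\tag{2}
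$$

Given an integer $L\ge4$, set $T=rL$, $h_t=\lfloor t/r\rfloor$ and $\Lambda=C_0L$, where $C_0$ is a large absolute integer. A *block* has coordinates indexed, in lexicographic order, by $(0,0)$ and the pairs
$$
(t,\ell),\qquad 1\le t\le T,\quad h_t\le\ell\le\Lambda.
$$
We call $t$ the stage and $\ell$ the level, and we abbreviate $(0,0)$ to $0$. Coordinate $(t,\ell)$ has weight $b_{(t,\ell)}=2^{-\ell}$. The block has $m\le CL^2$ coordinates, and $b_0=1$ and $|b|^2\le2r$. For $t\ge1$, the *parent* of $(t,\ell)$ is $(t-1,h_{t-1})$. Its weight is at least $b_{(t,\ell)}$.

Let $x\in\mathbb R^m$ be the values in a block, and let $\tau\in\{-1,0,1\}$ be a target. Write $W_t=\sum_ib_ix_i-\tau$, where the sum is over the coordinates revealed up to stage $t$.

A *descent* over stages $t_0+1,\dots,t_1$ computes at stage $t$ the level
$$
\ell_t=a+\lceil\log_2(1/|W_{t-1}|)\rceil.
$$
It fails if $W_{t-1}=0$, if $\ell_t<h_t$, or if
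$$
\ell_{t_0+1}+\sum_{t_0+1<k\le t}|\ell_k-\ell_{k-1}|>\Lambda.\tag{3}
$$
Otherwise it reveals $(t,\ell_t)$. At the end, it also fails if $|W_{t_1}|>\gamma^{t_1}$. When $t_0=t_1$, only this final check is made.

We use two kinds of *runs* on a block.

- A *plain run* with target $\tau$ reveals coordinate $0$ and descends over stages $1,\dots,T$.
- A *probe* at $i=(t,\ell)\ne0$ has target $0$. If $t\ge2$, it first reveals coordinate $0$ and descends over stages $1,\dots,t-2$. In all cases it then reveals the parent of $i$ and $i$ itself, and descends over stages $t+1,\dots,T$.

A run *succeeds* if none of its descents fails. In that case $|W_T|\le2^{-L}$.

**Definition 3.1.** Fix a rational $\theta\in(0,1/2]$ and a grid system. Let $d=1+qm+p$ and $\rho=\theta/(10r\lceil\sqrt d\,\rceil)$. Write $X=(z,x,y)$, where $z\in\mathbb R$, $x=(x^1,\dots,x^q)$ consists of $q$ blocks, and $y\in\mathbb R^p$. For a sign matrix $s$, let $\Sigma_s$ agree with the identity except for the entries
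$$
\mathrm{Cov}(y_u,x^e)=\rho\,s_{ue}\,b,\qquad u\in[p],\ e\in[q].
$$

The mechanism $g$ first reveals $z$. If $z<0$, it reveals $x$ and hides $y$. If $z\ge1$, it hides $x$ and reveals $y$. The interval $[0,1)$ is divided into equal parts, one for each of the following tests, and $z$ selects the test to perform.

1. For each $(u,e)$ and each $i\ne0$: probe block $e$ at $i$, then reveal $y_u$.
2. For each row constraint: make a plain run with target $\tau_e$ on every block $e\in F$, in increasing order, then reveal $y_u$.
3. For each column constraint: make a plain run with target $0$ on block $e$, then reveal $y_u$ and $y_{u'}$.

After a failure, nothing more is revealed.

This mechanism is deterministic and sequential, and it is constructed without solving the grid system. The next result shows that its records determine the solution, although they can be imitated without knowing it.

**Theorem 3.2.** *Let $d$ be sufficiently large in terms of $\theta$, and let $4\le L\le\sqrt d$. Suppose that the grid system has exactly one solution $s^*$, and that $\|s^*\|\le5\sqrt d$. Put $P=\mathcal N(0,\Sigma_{s^*})$. Then:*

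1. *$\|\Sigma_{s^*}-I\|\le\theta$, and (A1) holds with $K\le d^22^{CL}$.*
2. *(A2) holds with $\alpha=d^{-5}$.*
3. *A sampler that knows only the grid system produces records whose law is within $2^{-L}$ of $P^g$ in total variation. It uses polynomially many elementary operations and Gaussian draws.*

All proofs are given in the supplement.

## 4. Comments on the construction

**Means and variances.** The conditional means of the responses give linear equations in the unknown covariances. Up to exponentially small errors, they make each block of covariances proportional to $b$ and impose the row constraints. The conditional variances give the equations $s_{ue}^2=1$ and the column constraints. The difficulty lies in using both kinds of information together.

**Steering.** Each step of a descent multiplies $W$ by a random factor with mean one. The product nevertheless tends to zero exponentially fast. As in Kakutani (1948), this is seen from the moment of order $1/2$. It allows accuracy $2^{-L}$ with constant success probability. Simply waiting for one Gaussian coordinate to be this small would succeed with probability of order $2^{-L}$, which would spoil (A2).

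**Size of the hidden matrix.** All responses share the same blocks. Hence $d$ coordinates carry on the order of $d^2/L^2$ signs. We pack a formula into the grid by greedy coloring. Colorings are also used to compress formulas in other quadratic-exponent lower bounds, such as that of Kowalik and Socała (2018).

## 5. Complexity bounds

We start with two upper bounds. They use standard tools and serve as benchmarks for the main result.

**Theorem 5.1.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1]$. Each of the following procedures achieves $|\widehat\mu-\mu|+\|\widehat\Sigma-\Sigma\|_F\le\varepsilon$ with probability at least $2/3$.*

1. *Exhaustive search, with $O(H/(\alpha\varepsilon)^2)$ records and time $\exp(O(H))$, where $H=d^2\log(2d/(\alpha\varepsilon))$.*
2. *Least squares along frequent patterns, with $N=(2dK/(\alpha\varepsilon))^{C}$ records and time polynomial in $N$. This procedure does not need to know $g$.*

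Our main result shows that neither the exponent $d^2$ in the first bound nor the polynomial dependence on $K$ in the second can be substantially improved.

**Theorem 5.2.** *There is an absolute constant $A$ with the following property. Fix $\theta,\delta\in(0,1/2]$. Let $N=N(d)$ be nondecreasing and computable in time polynomial in $d$, with $d\le N\le2^{d^{\delta/2}}$ for large $d$.*

*Suppose that, for all large $d$, a learner with $N$ records achieves*
$$
\|\widehat\Sigma-\Sigma\|_F\le d^{1/2-\delta}
$$
*with probability at least $2/3$ on every instance such that*

- *$\mu=0$, the diagonal entries of $\Sigma$ equal one, and $\|\Sigma-I\|\le\theta$;*
- *$g$ is deterministic and satisfies (A1) with $K\le N^A$ and (A2) with $\alpha=d^{-5}$.*

*Then the following hold.*

1. *If the learner runs in time polynomial in $d$, then $\mathrm{NP}=\mathrm{RP}$.*
2. *Under rETH, its worst-case running time exceeds $\exp(cd^2/\log^2N)$ for infinitely many $d$. Here $c>0$ depends only on the constant in rETH.*

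The accuracy demanded is weak, since the constant estimate $I$ already has error at most $\theta\sqrt d$. By Theorem 5.1, $O(d^{12}\log d)$ records suffice to reach error one on these instances. For any polynomial sample size above this level, under rETH, the optimal running time therefore lies between
$$
\exp\big(\Omega(d^2/\log^2d)\big)\qquad\text{and}\qquad\exp\big(O(d^2\log d)\big).
$$
Quasi-polynomially many records can reduce the exponent only by further logarithmic factors. The lower bound applies in particular to EM, with the cost of initialization and restarts included.

The two theorems also identify the role of $K$. Take $\alpha=d^{-5}$, error one and $d^A\le K\le2^{d^{1/4}}$. With $K^{C}$ records, the problem is solved in time polynomial in the sample size. With $K^{1/A}$ records, it requires time $\exp(\Omega(d^2/\log^2K))$ under rETH.

Finally, a deterministic sequential mechanism partitions $\mathbb R^d$ into affine subspaces, because changing hidden coordinates does not change the record. Theorem 5.2 thus also holds for coarse data with convex, information-preserving partitions. Unless $\mathrm{NP}=\mathrm{RP}$, the polynomial-time guarantee of Kalavasis et al. (2026) has no analogue for unknown covariance.

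## 6. Conclusion and outlook

Ignorable missingness can make Gaussian estimation almost as expensive as enumerating covariance matrices, while leaving its sample complexity polynomial. For sequential mechanisms, the worst-case sample size needed to escape this cost is polynomially related to the number of patterns.

Our instances are worst-case constructions. They have polynomially small $\alpha$ and produce no complete records. The lower bound does not address constant $\alpha$, or mechanisms that reveal a substantial fraction of the records in full. For polynomial sample sizes, it also leaves a gap of order $\log^3d$ in the exponent.

## 7. Supplement: proofs

We use three known facts.

**(F1)** (Devroye et al., 2018; Arbas et al., 2023.) Suppose that the eigenvalues of $\Sigma$ lie in $[1/2,2]$, and put $\Delta=|\mu-\mu'|+\|\Sigma-\Sigma'\|_F$. In every dimension,
$$
c\min(1,\Delta)\le\mathrm{TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)\le C\Delta.
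$$

**(F2)** (Carbery and Wright, 2001.) If $f$ is a nonzero polynomial of degree at most two in a nondegenerate Gaussian vector, then $\mathbf P(|f|\le t\|f\|_{L^2})\le C\sqrt t$ for all $t>0$.

**(F3)** Consider the problem of finding the satisfying assignment of a 3-CNF with at most $n$ variables and $n$ clauses, given that there is exactly one. A randomized polynomial-time algorithm for it implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986). Under rETH, it has no randomized algorithm with running time $O(2^{c_*n})$, for some $c_*>0$.

The last assertion combines two results. For every $\epsilon>0$, sparsification writes a 3-CNF as a disjunction of at most $2^{\epsilon n}$ formulas on the same variables, each with $O_\epsilon(n)$ clauses, in time $2^{\epsilon n}\mathrm{poly}(n)$ (Impagliazzo et al., 2001). And if Unique 3-SAT has randomized $O(2^{\epsilon n})$ algorithms for every $\epsilon>0$, then so does 3-SAT (Calabro et al., 2008).

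### 7.1. Proof of Theorem 3.2

We need the following lemma, proved in Section 7.2.

**Lemma 7.1.** *On a standard normal block, every plain run and every probe succeeds with probability at least an absolute constant $c>0$. Each run has at most $2^{CL}$ possible sets of revealed coordinates.*

Let $B^*=\rho\,s^*\otimes b^\top$ be the covariance between $y$ and $x$ under $P$. In this proof, $S$ denotes the revealed coordinates of $x$, and a subscript $S$ on a matrix selects the corresponding columns.

*Proof of the first claim.* We have
$$
\|\Sigma_{s^*}-I\|=\|B^*\|=\rho\|s^*\|\,|b|\le5\rho\sqrt{2rd}\le\theta.
$$
The number of tests is at most $pq(m+1)\le d^2$. Each test makes at most five runs, so Lemma 7.1 gives the bound on $K$.

*Proof of the third claim.* Under $P$, the vector $(z,x)$ is standard normal. The sampler draws it and runs the mechanism. If $z\ge1$, it draws $y$ from $\mathcal N(0,I)$, which is the correct law.

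In a test, the pattern and the outcome are determined by the revealed values. Given these values, $y$ has law
$$
\mathcal N\big(B^*_Sx_S,\ I-B^*_SB_S^{*\top}\big).\tag{4}
$$
Let $S_e$ be the part of $S$ in block $e$. The diagonal entries of this covariance equal $1-\rho^2\sum_e|b_{S_e}|^2$. In a column test, the covariance between the two revealed responses is $-\rho^2v|b_{S_e}|^2$. The sampler therefore knows the conditional covariance of the revealed responses exactly.

On success, their conditional mean is within $5\rho2^{-L}$ of $\rho v$ in a row test, and within the same distance of zero in the other tests. The sampler uses these approximate means. Since $\|B^*\|\le1/2$, (F1) bounds the resulting error by $C\rho2^{-L}\le2^{-L}$.

*Proof of the second claim.* Here constants may depend on $\theta$, so that $\rho\ge cd^{-1/2}$. Let $Q$ be a nondegenerate Gaussian and put $\eta=\mathrm{TV}(P^g,Q^g)$. We must show that $\mathrm{TV}(P,Q)\le d^5\eta$, so we may assume $\eta\le d^{-5}$.

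**Step 1: two marginals.** Let $f$ be the log-density ratio of the $(z,x)$-marginal of $Q$ to the standard normal law. It is a polynomial of degree at most two. The records with $z<0$ give
$$
\mathbf E\big[|e^f-1|\,\mathbf 1(z<0)\big]\le2\eta,
$$
where the expectation is under the standard normal law.

If $f\ne0$, (F2) provides an absolute $t>0$ such that $|f|>t\|f\|_{L^2}$ with probability at least $0.95$. Also $|e^f-1|\ge\frac12\min(1,|f|)$ and $\mathbf P(z<0)\ge0.15$. Hence
$$
2\eta\ge0.05\min(1,t\|f\|_{L^2}),
$$
and $\|f\|_{L^2}\le C\eta$. The marginal is therefore within total variation distance $\mathbf E(1-e^f)_+\le C\eta$ of the standard normal law. Since $\mathbf P(z\ge1)\ge0.15$, the same holds for the $(z,y)$-marginal.

Replace the $(z,x)$-marginal of $Q$ by the standard normal law, keeping the conditional law of $y$. The result is a Gaussian $Q'$ with
$$
\mathrm{TV}(Q,Q')\le C\eta,\qquad \mathrm{TV}(P^g,Q'^g)\le C\eta.
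$$
By (F1), the mean and covariance of $(z,y)$ under $Q'$ are within $C\eta$ of $0$ and $I$. It remains to control $B=\mathrm{Cov}_{Q'}(y,x)$. Its rows have norm at most $2$, because their squared norms are bounded by the variances of the responses.

**Step 2: the information in one test.** Fix a test and a unit vector $w$ supported on the responses that it reveals. Define
$$
M=\big|w^\top(B-B^*)_Sx_S\big|,\qquad V=\big|\,|B_S^\top w|^2-|B_S^{*\top}w|^2\big|.
$$
Under $Q'$, given the revealed part of $(z,x)$, the variable $w^\top y$ is Gaussian. Since $z\in[0,1)$, its mean is $w^\top B_Sx_S+O(\eta)$, and its variance is $1-|B_S^\top w|^2+O(\eta)$.

The law of $(z,x)$ is the same under $P$ and $Q'$, and the test is selected with probability at least $1/(5d^2)$. Comparing with (4) and applying (F1) in dimension one, we obtain
$$
\mathbf E\big[\mathbf 1(\text{success})\min(1,M+V)\big]\le Cd^2\eta.\tag{5}
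$$
This expectation is conditional on the selected test, so $x$ is still standard normal. By Lemma 7.1 and independence of the blocks, success has probability at least $c$.

**Step 3: each block is nearly proportional to $b$.** Fix $(u,e)$. Let $\beta\in\mathbb R^m$ be the corresponding block of $B$, and let $w$ be the $u$-th basis vector. Consider the probe at $i$, with parent $i'$. Set
$$
\sigma=(b_i^2+b_{i'}^2)^{1/2},\qquad G=\frac{b_{i'}x_i^e-b_ix^e_{i'}}{\sigma}.
$$
The probe uses these two coordinates only through $b_ix^e_i+b_{i'}x^e_{i'}$. The standard normal variable $G$ is independent of this sum and all other coordinates jointly. On success,
$$
M=|\kappa G+R|,\qquad\kappa=\frac{\beta_ib_{i'}-\beta_{i'}b_i}{\sigma},
$$
where $R$ and the event of success are jointly independent of $G$. The block of $B^*$ does not contribute to $\kappa$, because it is proportional to $b$.

For every fixed $R$, we have $\mathbf P(|\kappa G+R|\ge|\kappa|/2)\ge1/2$. Thus (5) gives $|\kappa|\le Cd^2\eta$. Since $b_i\le b_{i'}$,
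$$
|\beta_i-b_i\beta_0|\le\sqrt2\,|\kappa|+|\beta_{i'}-b_{i'}\beta_0|.
$$
Every coordinate reaches $0$ after at most $T$ parent steps, and $T\sqrt m\le CL^2\le Cd$. Therefore
$$
|\beta-\beta_0b|\le Cd^3\eta.\tag{6}
$$

**Step 4: the multipliers are nearly $\pm\rho$.** Every run reveals coordinate $0$, so $|b_{S_e}|\ge1$. In any probe of $(u,e)$, (6) gives
$$
V\ge|\beta_0^2-\rho^2|-Cd^3\eta.
$$
By (5), $|\beta_0^2-\rho^2|\le Cd^3\eta$. Dividing by $|\beta_0|+\rho$ yields $\big||\beta_0|-\rho\big|\le Cd^{7/2}\eta$. Let $s_{ue}$ be the sign of $\beta_0$. Then
$$
|\beta-\rho s_{ue}b|\le\zeta,\qquad\text{where }\zeta=Cd^{7/2}\eta\le Cd^{-3/2}.\tag{7}
$$

**Step 5: the signs solve the system.** Suppose that $s$ violates a row constraint. Then $|\sum_{e\in F}\tau_e(s_{ue}-s^*_{ue})|\ge2$. When its test succeeds, each revealed weighted sum is within $2^{-L}$ of $\tau_e$. By (7),
$$
M\ge\rho\,(2-10\cdot2^{-L})-\zeta\sum_{e\in F}|x^e|\ge\rho-\zeta\sum_{e\in F}|x^e|.
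$$
Now (5) gives $c\rho\le Cd^2\eta+5\sqrt m\,\zeta\le C/d$, which is false for large $d$.

Suppose that $s$ violates a column constraint. Take $w$ with entries $1/\sqrt2$ at $u$ and $u'$. By (7),
$$
|B_S^\top w|^2=\rho^2(1+s_{ue}s_{u'e})\,|b_{S_e}|^2+O(\zeta).
$$
The same formula holds exactly for $B^*$ and $s^*$. Hence $V\ge2\rho^2-C\zeta\ge c/d$, again contradicting (5).

Thus $s$ is a solution, and $s=s^*$ by uniqueness. From (7),
$$
\|B-B^*\|_F\le\sqrt{pq}\,\zeta\le Cd^{9/2}\eta.
$$
Step 1 and (F1) now give $\mathrm{TV}(P,Q)\le Cd^{9/2}\eta\le d^5\eta$. ∎

### 7.2. Proof of Lemma 7.1

We first show that a descent succeeds with conditional probability at least $0.8$ if it starts with
$$
\gamma^{t_0}/200\le|W_{t_0}|\le\gamma^{t_0}/100.\tag{8}
$$

Couple it with a process that has an independent standard normal coordinate at every stage and every integer level, and that ignores the failure rules. The two agree until the first failure. The extended process satisfies
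$$
W_t=W_{t-1}(1+c_tZ_t),\qquad2^{-a-1}<|c_t|\le2^{-a},
$$
where $c_t$ is determined by the past, and $Z_t$ is standard normal and independent of the past.

By (2), $(|W_t|/\gamma^t)^{1/2}$ is a nonnegative supermartingale. It starts at a value of at most $0.1$. By the maximal inequality, with probability at least $0.9$ we have $|W_t|\le\gamma^t$ at every stage. On this event the final check is passed, and
$$
\ell_t\ge1+(t-1)/r\ge h_t.
$$

It remains to check (3). Condition (8) gives $0\le\ell_{t_0+1}\le a+L+9$. Moreover,
$$
|\ell_{t+1}-\ell_t|\le1+\big|\log_2|1+c_tZ_t|\big|.
$$
The right side has bounded conditional expectation, since $1+c_tZ_t$ has a bounded conditional density and a bounded second moment. The left side of (3) at the last stage therefore has expectation at most $CL$, where $C$ does not depend on $C_0$. If $C_0\ge10C$, it exceeds $\Lambda$ with probability at most $0.1$. This proves the claim about descents.

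After coordinate $0$ is revealed, $W_0\sim\mathcal N(-\tau,1)$, so (8) holds with probability at least $c$. This settles plain runs and the first descent of a probe.

Now consider a probe at stage $t$ whose first descent, if there is one, has succeeded. The parent has weight in $[\gamma^{t-1},2\gamma^{t-1}]$. After the two prescribed coordinates are revealed, $W_t/\gamma^t$ is conditionally Gaussian. Its mean is at most $4$ in absolute value, and its standard deviation lies in $[1,6]$. Thus (8) again holds with probability at least $c$, and the claim applies to the last descent.

Finally, the coordinates revealed by a descent are determined by its first level and its level increments. These form an integer vector of length at most $T$ and $\ell_1$-norm at most $\Lambda$. There are at most $(T+1)2^T\binom{T+\Lambda}{T}\le2^{CL}$ such vectors, and a run contains at most two descents. ∎

### 7.3. Proof of Theorem 5.1

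*Exhaustive search.* By (F1), a grid of $\exp(O(H))$ Gaussians approximates every admissible $P$ within $c\alpha\varepsilon$ in total variation. The same approximation holds for the laws of the records.

Apply the minimum distance estimate to these laws (Devroye and Lugosi, 2001, Chapter 6). With probability at least $0.9$, its error is at most three times the best candidate's error, plus $C\sqrt{H/N}$. This estimate uses the events on which one candidate's density exceeds another's. By (1), testing such an event only requires comparing two Gaussian marginal densities. The probabilities of these events under all candidates can be estimated to accuracy $c\alpha\varepsilon$ by simulation, in total time $\exp(O(H))$.

With suitable constants, the selected $\widehat P$ satisfies $\mathrm{TV}(\widehat P^g,P^g)\le c'\alpha\varepsilon$ for any prescribed $c'>0$. Assumption (A2) and (F1) complete the proof.

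*Least squares.* Fix $i,j\in[d]$. Obtain $Q$ from $P$ by increasing $\Sigma_{ij}=\Sigma_{ji}$ by $1/4$. The laws $P^g$ and $Q^g$ agree on all patterns that do not contain $\{i,j\}$. Hence
$$
\mathbf P(\{i,j\}\subset S)\ge\mathrm{TV}(P^g,Q^g)\ge c\alpha.
$$
Every pair therefore lies in a pattern of probability at least $\pi=c\alpha/K$. For each pair, select the most frequent pattern containing it. The squared errors of the empirical pattern frequencies have expected sum at most $1/N$. So if $N\ge C/\pi^2$, all selected patterns have probability at least $\pi/2$, with probability at least $0.9$.

Fix any pattern $s=\{j_1<\dots<j_k\}$ of probability at least $\pi/2$. For $l\le k$, write
$$
X_{j_l}=\lambda_l^\top U+\xi,\qquad U=(1,X_{j_1},\dots,X_{j_{l-1}}),
$$
where $\xi\sim\mathcal N(0,\sigma_l^2)$ is independent of $U$ and $\sigma_l^2\in[1/2,2]$.

Let $\mathcal E$ be the event that the first $l$ revealed coordinates are $j_1,\dots,j_l$. By (A1), it is determined by $U$ and the random bits of the mechanism. Given $\mathcal E$, the variable $\xi$ is therefore still $\mathcal N(0,\sigma_l^2)$ and independent of $U$. Since $\mathbf P(\mathcal E)\ge\pi/2$ and $\mathbf E\,UU^\top\succeq cI$, Gaussian moment bounds and (F2) give
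$$
\mathbf E\big[|U|^4\mid\mathcal E\big]\le Cd^2/\pi,\qquad\mathbf E\big[UU^\top\mid\mathcal E\big]\succeq c\pi^4I.
$$

Regress $X_{j_l}$ on $U$ among the records in $\mathcal E$, and apply Chebyshev's inequality to the empirical means of $UU^\top$, $U\xi$ and $\xi^2$. For $\omega\in(0,1/2)$, a total of $(d/(\pi\omega))^C$ records suffices to estimate $\lambda_l$ and $\sigma_l^2$ within $\omega$, with probability at least $1-\omega$. Take $\omega=c\varepsilon\pi/d^2$. There are at most $2d/\pi$ such regressions, so all of them are accurate with probability at least $0.9$.

Collect the slopes in a strictly lower triangular matrix $\Gamma$, the intercepts in a vector $\nu$, and the variances in a diagonal matrix $D$. Then
$$
\mu_s=(I-\Gamma)^{-1}\nu,\qquad\Sigma_{ss}=(I-\Gamma)^{-1}D(I-\Gamma)^{-\top}.
$$
The singular values of $I-\Gamma$ lie in $[1/2,2]$. The plug-in estimates therefore have entrywise error at most $C\sqrt d\,\omega$. Reading each entry from its selected pattern gives total error at most $Cd^{3/2}\omega\le\varepsilon$. ∎

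### 7.4. Proof of Theorem 5.2

The next lemma is proved in Section 7.5.

**Lemma 7.2.** *Let $p,q\ge30$ and $pq\ge Cn$. A uniquely satisfiable 3-CNF with at most $n$ variables and $n$ clauses can be converted, in time polynomial in $pq$, into a $p\times q$ grid system with exactly one solution. The values of the variables can be read from distinct, known cells of that solution.*

Decreasing $\theta$ if necessary, assume that it is rational. Put $L(d)=\lceil\log_2(10N(d))\rceil$. Given a formula as in the lemma, with $n$ large, choose the least $d$ such that $d^2/L(d)^2\ge C_1n$, where $C_1$ is a large absolute constant. Since $L$ is nondecreasing,
$$
C_1n\le d^2/L^2\le4C_1n.\tag{9}
$$
Also $L\le d^{\delta/2}+5$, so $d$ is polynomial in $n$ and
$$
d^{2-\delta}\le Cn.\tag{10}
$$

Set $q=\lfloor d/(2m)\rfloor$ and $p=d-1-qm$. Then $p,q\ge30$ and $pq\ge cd^2/L^2$, so Lemma 7.2 applies.

Multiply each cell by an independent uniform sign and adjust the constraints accordingly. The new solution $s^*$ is a uniform sign matrix. Hoeffding's inequality over $1/4$-nets of the two unit spheres gives
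$$
\mathbf P\big(\|s^*\|>5\sqrt d\big)\le9^{p+q}e^{-25d/8}\le0.01.
$$
Outside this event, Theorem 3.2 applies. Since $N\ge d$, the number of patterns is at most $d^22^{CL}\le N^A$ for an absolute $A$. The instance is thus covered by the learner's guarantee.

Run the learner on records from the sampler of Theorem 3.2, stopping it if it exceeds its time bound. Using the sampler changes the law of the $N$ records by at most $N2^{-L}\le0.1$. Records are generated only when requested.

Finite precision suffices for this simulation. Every comparison and every requested digit concerns a variable with conditional density at most $2^\Lambda$. A number of digits polynomial in $d$ and in the learner's running time therefore adds an error of at most $0.01$. The simulation has polynomial overhead.

With probability greater than $1/2$, we obtain $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma_{s^*}\|_F\le d^{1/2-\delta}$. Let $\widehat s_{ue}$ be the sign of its entry for the pair $(y_u,x_0^e)$. The true entry is $\rho s^*_{ue}$, so each wrong sign contributes at least $\rho^2$ to the squared error. By (10), the number of wrong signs is at most
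$$
d^{1-2\delta}/\rho^2\le C_\theta\,d^{2-2\delta}\le C_\theta\,n\,d^{-\delta}.\tag{11}
$$

*The bound under rETH.* Enumerate all sign matrices within the Hamming distance (11) of $\widehat s$, and check the constraints for each. This takes time
$$
\exp\big(O_\theta(nd^{-\delta}\log d)\big)=2^{o(n)}.
$$
Undoing the random signs then gives the satisfying assignment. If the learner ran in time $\exp(cd^2/\log^2N)$ for all large $d$, then by (9) the whole algorithm would run in time $2^{Ccn+o(n)}$. For small enough $c$, this contradicts (F3).

*NP-hardness.* Start with a uniquely satisfiable formula of size $n_0$. Add $k=n_0^{\lceil4/\delta\rceil}$ copies of each variable, tied to it by equivalence clauses. The new formula is uniquely satisfiable and has size $n=\Theta(n_0k)$. Apply the reduction to it.

By (9), $d^\delta\ge k^{\delta/2}\ge n_0^2$. Hence (11) is at most $C_\theta k/n_0$, which is less than $k/2$ for large $n_0$. After the random signs are undone, a majority vote over the copies recovers each original variable. If the learner runs in polynomial time, so does this algorithm, and (F3) gives $\mathrm{NP}=\mathrm{RP}$. ∎

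### 7.5. Proof of Lemma 7.2

Regard literals as taking values in $\{0,1\}$. For each clause, introduce three new binary unknowns $f_1,f_2,f_3$ and impose
$$
(\text{sum of its literals})-f_1-f_2=1,\qquad f_1-f_2-f_3=0.
$$
These equations have exactly one solution if the clause is true, and none otherwise.

Replace every occurrence of an unknown by a fresh copy, and link the copies of each unknown by a chain of equalities. Then pass to $\{\pm1\}$-valued unknowns. The resulting system has $n'\le Cn$ unknowns and exactly one solution. Each equation involves at most five unknowns, with coefficients $\pm1$ and an integer right side. Each unknown occurs in at most three equations.

Assign the unknowns to columns one at a time. An unknown shares an equation with at most twelve others. Place it in the least loaded column that none of these occupies. Since $q\ge30$, each column receives at most $2n'/q+1$ unknowns.

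Say that two equations conflict if they use a common column. Each equation conflicts with fewer than $15(2n'/q+1)$ others. If $p\ge30$ and $pq\ge60n'$, this number is at most $p$. Greedy coloring then assigns the equations to rows so that conflicting equations receive different rows.

An equation assigned to row $u$ becomes a row constraint on the cells of row $u$ in the columns of its unknowns. Distinct equations use disjoint cells. The cells representing one unknown lie in a single column, and we link them by a chain of column constraints with $v=1$. Every unused cell receives the row constraint $s_{ue}=1$.

There are at most $pq$ constraints of each kind. The solutions of this grid system correspond bijectively to the satisfying assignments of the formula. ∎
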